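# Transient Performance of Heterogeneous Power Systems under Distributed Power-Imbalance Allocation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the gains of *Distributed Power-Imbalance Allocation Control* (DPIAC) determine the $\mathcal H_2$ norms of the frequency deviation, the control cost and the differences of the marginal costs. The power system is linearized and lossless, every node has inertia and a controller, and the gains satisfy $k_2\ge 4k_1$. Xi, Lin and van Schuppen computed these norms for identical nodes, with the same Laplacian for the communication network and the power network. We remove the assumption of identical nodes. If the two price-weighted Laplacians commute, the system is stable for all inertias, damping coefficients and prices, and the three norms satisfy explicit two-sided bounds. These bounds reduce to the known formulas for identical nodes, and a second set of bounds is asymptotically exact as $k_1\to\infty$ for any heterogeneity. For other communication networks DPIAC can be unstable. We prove stability and norm bounds for them when the consensus gain exceeds an explicit value. We also do so when the prices are inversely proportional to the damping and $k_1$ is below an explicit limit, which is within 7% of the best limit valid for all networks.

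## 1. Introduction

A mismatch between generation and load moves the frequency of a power system away from its nominal value. Primary control limits the deviation. Secondary control removes it, and should divide the required power among the generators at minimal cost. Since loads and renewable sources fluctuate all the time, a secondary control law has to be judged by its transients as well as by its steady state.

Power-Imbalance Allocation Control [3] was designed to compensate an imbalance without overshoot. Its multilevel extension [2] contains a centralized law, GBPIAC, and a distributed law, DPIAC. The main result of Xi, Lin and van Schuppen [1, Theorem 4.6] gives three $\mathcal H_2$ norms of DPIAC in closed form. It requires identical inertias, damping coefficients and prices, communication weights equal to the line weights, and $k_2=4k_1$. Heterogeneous systems are treated in [1] by simulation.

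Uniformity assumptions also underlie the $\mathcal H_2$ formulas for distributed averaging control in [4, 5], because they split the system into scalar modes. Paganini and Mallada [6] retained such a splitting for machines with proportional parameters, by a diagonal scaling that we borrow. For heterogeneous systems without secondary control, an energy identity for the damping-weighted frequency norm appears in [7], and variance bounds appear in [8]. Our estimates adapt these energy arguments to the closed loop. We know of no earlier $\mathcal H_2$ analysis of DPIAC with heterogeneous nodes.

In this paper, we analyze DPIAC when it does not split into modes. Our contributions are:

(i) For commuting price-weighted Laplacians and arbitrary node parameters, stability and two-sided bounds on the three norms. These contain [1, Theorem 4.6] and give the exact high-gain limits (Theorems 4.4 and 4.6).

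(ii) For an arbitrary connected communication network, stability and norm bounds under either a lower bound on the consensus gain (Theorem 4.7), or prices inversely proportional to the damping together with an upper bound on $k_1$ (Theorem 4.8).

(iii) Unstable systems showing that this upper bound is nearly optimal and that the condition on the prices cannot be dropped (Theorem 4.9). One of them satisfies the stability condition stated in [2].

Section 2 recalls the control laws and Section 3 states the problem. Section 4 contains the analysis, Section 5 gives two examples, and Section 6 concludes.

## 2. The secondary frequency control laws

We use the linearized model of [1] with $n\ge2$ nodes,
$$\dot\theta=\omega,\qquad M\dot\omega=-L\theta-D\omega+u+Bw. \tag{1}$$
Here $\theta,\omega,u,w$ are the phase angles, frequency deviations, control inputs and disturbances. The inertias and damping coefficients form $M=\mathrm{diag}(M_i)$ and $D=\mathrm{diag}(D_i)$, $L$ is the Laplacian of the power network, and $B$ is any real matrix with $n$ rows. Node $i$ has the cost $\frac12\alpha_iu_i^2$, and $\alpha=\mathrm{diag}(\alpha_i)$.

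**Definition 2.1 (GBPIAC [2]).** With $\alpha_s=(\sum_i1/\alpha_i)^{-1}$, the centralized law is
$$\dot\eta_s=\mathbf 1^\top D\omega,\qquad \dot\xi_s=-k_1(\mathbf 1^\top M\omega+\eta_s)-k_2\xi_s,\qquad u=k_2\xi_s\alpha_s\alpha^{-1}\mathbf 1 .$$

**Definition 2.2 (DPIAC [2]).** With $L_c$ the Laplacian of the communication network, the distributed law is
$$\dot\eta=D\omega+k_3L_c\alpha u,\qquad \dot\xi=-k_1(M\omega+\eta)-k_2\xi,\qquad u=k_2\xi. \tag{2}$$

The following assumption holds throughout. Its last condition is the no-overshoot rule of [2].

**Assumption 2.3.** Both networks are undirected and connected, all $M_i,D_i,\alpha_i,k_1,k_3$ are positive, and $k_2\ge4k_1$.

## 3. Problem formulation

**Problem 3.1.** When the nodes differ, for which gains and networks are the $\mathcal H_2$ norms of (1)–(2) finite, and how large are they?

We first absorb the prices by a scaling. Multiply $\theta,\omega$ by $\alpha^{-1/2}$, multiply $u,\eta,\xi,B$ by $\alpha^{1/2}$, and replace $M,D,L,L_c$ by
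$$\alpha M,\qquad \alpha D,\qquad \alpha^{1/2}L\alpha^{1/2},\qquad \alpha^{1/2}L_c\alpha^{1/2}.$$
Then (1)–(2) hold with $\alpha=I$. *All symbols denote the scaled quantities unless we state otherwise.*

Let $\underline m,\overline m$ and $\underline d,\overline d$ be the extreme diagonal entries of $M$ and $D$. Put $\bar\lambda=\|L\|$, where $\|\cdot\|$ is the spectral norm. Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $L_c$ with eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_n$. The vector $q_1$ also spans the kernel of $L$. Set
$$K=k_3L_c,\qquad \kappa_i=k_3\mu_i,\qquad g_i=1+\kappa_i,\qquad \beta_i=|B^\top q_i|^2,\qquad h=k_1k_2 .$$

**Definition 3.2.** The networks are *matched* if $LL_c=L_cL$. In that case we choose the $q_i$ so that also $Lq_i=\lambda_iq_i$.

The choice $L_c=L$ of [1] is matched for all prices. All-to-all communication with unscaled weights $1/(\alpha_i\alpha_j)$ is matched to every power network.

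The squared $\mathcal H_2$ norm of a transfer matrix $G$ is the energy of its impulse response. Write $\langle f\rangle=\frac1{2\pi}\int_{\mathbb R}f\,d\nu$, where $s=\mathrm j\nu$. For stable $G$ we have $\|G\|_2^2=\langle\|G\|_F^2\rangle$, and we use the same notation for any function on the imaginary axis.

Let $G_\theta,G_\omega,G_u$ be the closed-loop transfer matrices from $w$. Our metrics are
$$J_\omega=\|D^{1/2}G_\omega\|_2^2,\qquad J_u=\|G_u\|_2^2,\qquad J_p=\sum_{i=2}^n\mu_i^{2p}\|q_i^\top G_u\|_2^2\quad(p=0,1).$$
Under unit white noise, $J_\omega$ and $J_u$ are the stationary means of the unscaled quantities $\omega^\top D\omega$ and $u^\top\alpha u$. The metric $J_1=\|L_cG_u\|_2^2$ measures the coherence of the marginal costs, as in [1]. We will see that $J_0$ is the excess cost of DPIAC over GBPIAC. We compare $J_p$ with
$$S_p(B)=\frac{k_1}{2}\sum_{i=2}^n\frac{\mu_i^{2p}\,|B^\top q_i|^2}{1+k_3\mu_i}. \tag{3}$$

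## 4. The transient performance analysis

Put
$$W=s^2M+sD,\qquad c=\frac{s(s+k_2)}{h},\qquad r_i=\frac1{g_i+c},\qquad R=\sum_i r_iq_iq_i^\top .$$
Eliminating $\eta$ and $\xi$ from (1)–(2) gives
$$(W+L)\theta=u+Bw,\qquad (cI+K)u=-W\theta, \tag{4}$$
and therefore
$$u=R(L\theta-Bw). \tag{5}$$
A number $s\ne0$ is a closed-loop eigenvalue exactly when (4) has a nonzero solution with $w=0$.

**Lemma 4.1.** Zero is an algebraically simple eigenvalue of the closed loop, and $w$ does not excite it.

*Proof:* At an equilibrium with $w=0$ we have $\omega=0$, $u=L\theta$ and $Ku=0$. Hence $u=\xi=\eta=0$ and $\theta\in\mathrm{span}(q_1)$. The quantity $q_1^\top(\eta-D\theta)$ is constant for every input. It thus defines a left null vector that annihilates the input matrix and is not orthogonal to the right null vector. $\square$

We call the closed loop *stable* if all other eigenvalues have negative real parts. Lemma 4.1 has the following consequence, which we call the *continuity argument*. Let $K$ move continuously through positive semidefinite matrices with kernel $\mathrm{span}(q_1)$. If no nonzero imaginary eigenvalue occurs along the path, then stability at one end implies stability at the other. Our stability proofs use no further property of Laplacians.

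**Lemma 4.2.** For all $i$ and $s=\mathrm j\nu$:

(a) $\|r_i\|_2^2=k_1/(2g_i)$, $\ |r_i|^2\le 1/g_i$, and $|r_i|\le|1+s/k_2|/g_i$;

(b) $|1-r_i|^2\le\min\{4/3,\ \kappa_i^2/g_i^2+\nu^2/k_1^2\}$;

(c) $|r_i-1/g_i|^2\le 8\nu^2/\big(g_i(k_1^2+\nu^2)\big)$.

*Proof:* Drop the index and write $c=-x+\mathrm jy$, where $x=\nu^2/h$ and $y=\nu/k_1$. Assumption 2.3 gives $y^2\ge4x$.

(a) The first claim is the standard second-order integral. Next,
$$|g+c|^2\ge(g-x)^2+2x=(g-x-1)^2+2g-1\ge g.$$
Finally, $g|y|=|\mathrm{Im}((g+c)\bar c)|\le|g+c||c|$ and $|c|=|y||1+s/k_2|$.

(b) With $z=\kappa-x$ we have $|1-r|^2=(z^2+y^2)/((1+z)^2+y^2)$. For $z\ge0$ this is at most $1$ and at most $\kappa^2/g^2+y^2$. For $z<0$ we have $y^2\ge4|z|$, so the denominator is at least $(1+|z|)^2$. The numerator is at most $y^2(1+|z|)$, and the numerator minus the denominator is $2|z|-1\le(1+|z|)^2/3$.

(c) By (a), $|r-1/g|^2\le4/g$, which suffices for $|y|\ge1$. For $|y|\le1$, use $|r-1/g|^2=|c|^2|r|^2/g^2\le2y^2/g$. $\square$

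By (5), $q_1^\top u=-r_1q_1^\top Bw$. This decoupling of the total input is due to [2, Proposition 3.3]. Summing the swing equations shows in the same way that GBPIAC applies the input $-r_1q_1q_1^\top Bw$. Its cost is therefore $k_1\beta_1/2$, and for DPIAC
$$J_u=\tfrac12k_1\beta_1+J_0. \tag{6}$$

We will also use the Poisson formulas. For a stable, strictly proper, real rational $f$ and $x>0$,
$$\langle\mathrm{Re}f\rangle=\tfrac12\lim_{s\to\infty}sf(s),\qquad \Big\langle\frac{x^2\,\mathrm{Re}f}{x^2+\nu^2}\Big\rangle=\tfrac12xf(x). \tag{7}$$

### 4.1. Transient performance analysis for matched networks

In this subsection the networks are matched. Define
$$\sigma=\frac{\kappa_n}{g_n},\qquad \Lambda=\sigma\max_{i\ge2}\frac{\lambda_i}{\kappa_i},\qquad Q=\frac{\sqrt{2\underline m\bar\lambda}}{\underline d},$$
$$\rho^2=\frac{\Lambda}{\underline d\,k_1}\Big(1+\frac{2\bar\lambda}{\underline m\,k_1^2}\Big),\qquad \chi=\frac{\overline d-\underline d}{2\underline d}+\frac{\overline m-\underline m}{2\underline m}(1+Q). \tag{8}$$
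The number $\chi$ measures the heterogeneity and does not depend on the gains. The number $\rho$ does not depend on $\overline m$ or $\overline d$, and it tends to zero as $k_1\to\infty$ or $k_3\to\infty$. If $L_c=L$, then $\Lambda=\bar\lambda/(1+k_3\bar\lambda)$, so the network enters (8) only through $\bar\lambda$.

The analysis rests on the fact that a matched controller and the transmission lines together form a passive system, whatever $M$ and $D$ are.

**Lemma 4.3.** Let $N=W+L(I-R)$ and $Y=sN^{-1}$. The closed loop is stable, $G_\theta=N^{-1}(I-R)B$, $Y$ is stable, and $sY\to M^{-1}$ as $s\to\infty$. On the imaginary axis:

(a) $Y^*DY\preceq\mathrm{Re}\,Y\preceq(1+\rho^2)Y^*DY$;

(b) $\underline d|\nu|\,\|N^{-1}\|\le1$ and $\underline m\nu^2\|N^{-1}\|\le1+Q$;

(c) for $i\ge2$ and every matrix function $X$ with $\|X(\mathrm j\nu)\|\le1$,
$$\|\lambda_ir_iq_i^\top N^{-1}X(I-R)\|_2^2\le\rho^2\frac{k_1}{2g_i}.$$

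*Proof:* Equations (4)–(5) give $N\theta=(I-R)Bw$. Moreover,
$$\frac Ns=sM+D+\sum_i\lambda_i\frac{1-r_i}{s}q_iq_i^\top,\qquad \frac{1-r_i}{s}=\bigg(s+\Big(\frac sh+\frac1{k_1}+\frac{\kappa_i}s\Big)^{-1}\bigg)^{-1}.$$
The last scalar has positive real part when $\mathrm{Re}\,s\ge0$ and $s\neq0$. For such $s$, the complex symmetric matrix $N/s$ therefore has real part at least $D$. So $N$ is invertible and $\|Y\|\le1/\underline d$. This proves that the closed loop and $Y$ are stable, and gives the first half of (b). The limit of $sY$ follows from $N/s^2\to M$.

(a) On the imaginary axis,
$$\lambda_i\,\mathrm{Re}\frac{1-r_i}{s}=\frac{\lambda_i|r_i|^2}{k_1}\le\frac{\lambda_i}{k_1g_i}\le\frac{\Lambda}{k_1}\le\underline d\rho^2 .$$
Now use $\mathrm{Re}\,Y=Y^*\,\mathrm{Re}(N/s)\,Y$.

(b) Let $\zeta=1/\|N^{-1}\|\ge\underline d|\nu|$. Lemma 4.2(b) gives $\|L(I-R)\|\le2\bar\lambda$, so the real part of $N$ shows that $\zeta\ge\underline m\nu^2-2\bar\lambda$. Hence
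$$\underline m\nu^2\le\zeta+\min\{2\bar\lambda,\underline m\nu^2\}\le\zeta+\sqrt{2\underline m\bar\lambda}\,|\nu|\le(1+Q)\zeta .$$

(c) Since $Y$ is symmetric, (a) gives $\underline d\,|q_i^\top Y|^2\le\mathrm{Re}\,q_i^\top Yq_i$. By (7),
$$\big\langle\nu^2|q_i^\top N^{-1}|^2\big\rangle\le\frac1{2\underline d\,\underline m}. \tag{9}$$

Let $f=q_i^\top N^{-1}q_i$, and write $N$ in the basis $(q_j)$. As $s\to0$, its first row and column are $O(s)$, and its first entry is $s\,q_1^\top Dq_1+O(s^2)$. The Schur complement of that entry thus tends to $\mathrm{diag}(\lambda_j\kappa_j/g_j)_{j\ge2}$. So $f$ is stable and $f(0)=g_i/(\lambda_i\kappa_i)$. On the imaginary axis,
$$\underline d\,|q_i^\top N^{-1}|^2\le\frac{\mathrm{Re}(sf)}{\nu^2}=\mathrm{Re}\frac{f(0)-f(s)}s .$$
Applying (7) once more gives
$$\big\langle|q_i^\top N^{-1}|^2\big\rangle\le\frac{g_i}{2\underline d\,\lambda_i\kappa_i}. \tag{10}$$

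By Lemma 4.2(a,b),
$$g_i^2|r_i|^2\|I-R\|^2\le\sigma^2+\frac{\nu^2}{k_1^2}+\frac{4\nu^2}{3k_2^2}\le\sigma^2+\frac{2\nu^2}{k_1^2}.$$
With (9) and (10), the squared norm in (c) is therefore at most
$$\frac1{2\underline d\,g_i}\Big(\frac{\sigma^2\lambda_i}{\kappa_i}+\frac{\lambda_i}{g_i}\,\frac{2\lambda_i}{\underline m k_1^2}\Big)\le\rho^2\frac{k_1}{2g_i}.\qquad\square$$

To state the main theorem, put $m=(\underline m+\overline m)/2$, $d=(\underline d+\overline d)/2$, $\gamma=d/m$, $\ell_i=\lambda_i/m$ and $a_i=k_2\ell_i+\gamma hg_i$. Define
$$\Delta_i=\gamma k_2(\ell_i-hg_i)^2+\gamma k_2(\gamma+k_2)a_i+h\ell_i(\gamma+k_2)^2,$$
$$U_i=\frac{h^2\big(a_i+\gamma^2(\gamma+k_2)\big)}{2\Delta_i},\qquad \Omega_i=\frac1{2md}\Big(1-\frac{h(k_2-\gamma)a_i+h^2\gamma(\gamma+k_2)\kappa_i}{\Delta_i}\Big).$$

**Theorem 4.4.** Consider DPIAC under Assumption 2.3 with matched networks and arbitrary inertias, damping coefficients, prices and $B$. The closed loop is stable, and
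$$\frac{\underline d}{(1+\chi)^2}\sum_{i=1}^n\beta_i\Omega_i\le J_\omega\le\overline d(1+\chi)^2\sum_{i=1}^n\beta_i\Omega_i, \tag{11a}$$
$$\bigg|\sqrt{J_p}-\Big(\sum_{i=2}^n\mu_i^{2p}\beta_iU_i\Big)^{1/2}\bigg|\le\min\{\chi,2\}\,\rho\,\|B\|\sqrt{S_p(I)},\qquad p=0,1. \tag{11b}$$
In particular, these are exact formulas when the unscaled products $\alpha_iM_i$ and $\alpha_iD_i$ do not depend on $i$.

*Proof:* Stability was proved in Lemma 4.3. We first compute the norms of the reference system with $M=mI$ and $D=dI$, which we mark by the superscript $0$.

The reference system splits along the $q_i$. Mode $i$ has the characteristic polynomial
$$P=(s^2+\gamma s+\ell_i)(s^2+k_2s+h\kappa_i)+h(s^2+\gamma s)=s^4+b_3s^3+b_2s^2+b_1s+b_0,$$
where $b_3=\gamma+k_2$, $b_2=\ell_i+hg_i+\gamma k_2$, $b_1=a_i$ and $b_0=h\ell_i\kappa_i$. Expansion gives $b_1b_2b_3-b_1^2-b_0b_3^2=\Delta_i$.

Let $x$ be the impulse response of $1/P$, and let $I_k=\int_0^\infty(x^{(k)})^2dt$. By stability, $b_0x$ and all derivatives of $x$ decay. Multiply $P(d/dt)x=0$ by $\dot x$, $\ddot x$ and $x^{(3)}$ in turn, and integrate. This gives
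$$b_3I_2=b_1I_1,\qquad I_3=b_2I_2-b_0I_1,\qquad b_3I_3-b_1I_2=\tfrac12 .$$
Thus $I_1=b_3/(2\Delta_i)$ and $I_2=b_1/(2\Delta_i)$.

By (4), the impulse responses of the mode are $u=-h(\ddot x+\gamma\dot x)$ and $m\omega=x^{(3)}+k_2\ddot x+h\kappa_i\dot x$. Hence $\int u^2=h^2(I_2+\gamma^2I_1)=U_i$. Multiplying the swing equation by $\omega$ gives
$$d\int\omega^2=\frac1{2m}+\int u\omega=\frac1{2m}-\frac hm\big((k_2-\gamma)I_2+\gamma h\kappa_iI_1\big)=d\,\Omega_i .$$
Consequently $\|G^0_\omega\|_2^2=\sum_i\beta_i\Omega_i$ and $\|q_i^\top G_u^0\|_2^2=\beta_iU_i$.

We now compare the two systems. The proof of Lemma 4.3 uses $\underline m$ and $\underline d$ only as lower bounds, so the lemma holds for $N^0$ with the same constants. The difference $\Xi=N-N^0=W-W^0$ satisfies
$$2\|\Xi\|\le\nu^2(\overline m-\underline m)+|\nu|(\overline d-\underline d).$$
By Lemma 4.3(b), both $\|\Xi\|\|N^{-1}\|$ and $\|\Xi\|\|(N^0)^{-1}\|$ are at most $\chi$. The identities
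$$G_\omega=(I-N^{-1}\Xi)G^0_\omega,\qquad G^0_\omega=(I+(N^0)^{-1}\Xi)G_\omega$$
then yield (11a).

For $i\ge2$, (5) gives
$$q_i^\top(G_u-G_u^0)=\lambda_ir_iq_i^\top\big(N^{-1}-(N^0)^{-1}\big)(I-R)B .$$
Applying Lemma 4.3(c) to each of the two terms bounds the norm by $2\rho\|B\|\sqrt{k_1/(2g_i)}$. Applying it instead to $N^{-1}-(N^0)^{-1}=-N^{-1}\Xi(N^0)^{-1}$ replaces the factor $2$ by $\chi$. Sum the squares with weights $\mu_i^{2p}$ and use the triangle inequality to obtain (11b). $\square$

**Remark 4.5.** Under the assumptions of [1, Theorem 4.6] we have $\chi=0$. In the notation used there, $\Delta_i=4k_1e_i/m^3$, $\Omega_i=b_{1i}/(2me_i)$ and $U_i=b_{2i}/e_i$. So $J_\omega/d$ and $J_u$ are the formulas (24a) and (24b) of [1]. We also obtain $J_1=\sum_{i\ge2}\lambda_i^2b_{2i}/e_i$, so the factor $m^{-2}$ printed in (24c) of [1] should be omitted. For general $B$, the bounds of [1, Theorem 4.7] are replaced by equalities.

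The next theorem does not involve $\chi$, so it is suited to strongly heterogeneous systems. Define
$$E_\infty=\tfrac12\big\|M^{-1/2}K(I+K)^{-1}B\big\|_F^2,\qquad \Gamma^2=\frac{4\|B\|^2}{\underline m^2k_1}\Big(\overline d+\frac{\bar\lambda}{k_1}\Big)\sum_{i=1}^n\frac1{g_i}.$$

**Theorem 4.6.** Under the assumptions of Theorem 4.4,
$$\big|\sqrt{J_p}-\sqrt{S_p(B)}\big|\le\rho\|B\|\sqrt{S_p(I)},\qquad p=0,1, \tag{12a}$$
$$\sqrt{E_\infty/(1+\rho^2)}-\Gamma\le\sqrt{J_\omega}\le\sqrt{E_\infty}+\Gamma, \tag{12b}$$
$$J_\omega\le\tfrac23\|B\|^2\,\mathrm{tr}\,M^{-1}. \tag{12c}$$

*Proof:* By (5), $q_i^\top G_u=-r_iq_i^\top B+\lambda_ir_iq_i^\top N^{-1}(I-R)B$. Lemmas 4.2(a) and 4.3(c) now give (12a).

Lemma 4.3(a) and (7) give $\|D^{1/2}Y\|_2^2\le\frac12\mathrm{tr}\,M^{-1}$. Since $G_\omega=Y(I-R)B$, Lemma 4.2(b) yields (12c).

For (12b), write
$$G_\omega=YK(I+K)^{-1}B+Y(R(0)-R)B .$$
By Lemma 4.3(a) and (7), the squared $D$-weighted norm of the first term lies between $E_\infty/(1+\rho^2)$ and $E_\infty$. By Lemma 4.2(c) and (7), that of the second term is at most
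$$\|B\|^2\sum_i\frac8{g_i}\Big\langle\frac{\nu^2\,\mathrm{Re}\,q_i^\top Yq_i}{k_1^2+\nu^2}\Big\rangle=\|B\|^2\sum_i\frac4{g_i}\,q_i^\top\big(M^{-1}-k_1Y(k_1)\big)q_i .$$
Here $k_1Y(k_1)=(M+C)^{-1}$ with $C=D/k_1+L(I-R(k_1))/k_1^2$, and $0\preceq C\preceq(\overline d/k_1+\bar\lambda/k_1^2)I$. Since $M^{-1}-(M+C)^{-1}\preceq M^{-1}CM^{-1}$, the last display is at most $\Gamma^2$. $\square$

Both $\rho$ and $\Gamma$ vanish as $k_1\to\infty$. With (6), every matched system thus satisfies
$$\lim_{k_1\to\infty}J_\omega=E_\infty,\qquad \lim_{k_1\to\infty}\frac{J_u}{k_1}=\tfrac12\,\mathrm{tr}\big(B^\top(I+K)^{-1}B\big). \tag{13}$$
The first limit extends [1, (27)]. *For any node parameters, the cost grows linearly in $k_1$ while the frequency norm levels off at an explicit value.*

### 4.2. Transient performance analysis for arbitrary communication networks

The networks need no longer be matched. The ratios $\tau_i=M_i/D_i$ are unaffected by the scaling. Let $\underline\tau,\overline\tau$ be their extremes, and put
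$$\mathcal T=\mathrm{diag}(\tau_i),\quad \tau=\frac{\overline\tau+\underline\tau}2,\quad \delta=\frac{\overline\tau-\underline\tau}2,\quad E=\tfrac12\mathrm{tr}(B^\top M^{-1}B),\quad H=\bar\lambda\overline\tau+\frac{\bar\lambda^2}{\underline d\,k_2^2}.$$
Let $J_\theta=\|L^{1/2}G_\theta\|_2^2$ and $F=\|(1+s/k_2)LG_\theta\|_2$. For a stable closed loop, (5) and Lemma 4.2(a) give
$$\big|\sqrt{J_0}-\sqrt{S_0(B)}\big|\le\frac F{g_2},\qquad \big|\sqrt{J_1}-\sqrt{S_1(B)}\big|\le\frac F{k_3}. \tag{14}$$
So an upper bound on $F$ gives two-sided bounds on the cost and the coherence. Directly from the definitions,
$$F^2\le\bar\lambda J_\theta+\frac{\bar\lambda^2}{\underline d\,k_2^2}J_\omega. \tag{15}$$

For impulse responses, let $(x,y)$ denote $\int_0^\infty x^\top y\,dt$ summed over the columns of $B$. Multiplying the swing equation by $\omega$ and by $\theta$ gives
$$J_\omega=E+(u,\omega),\qquad J_\theta+\tfrac12\sum\theta(\infty)^\top D\theta(\infty)=(\omega,M\omega)+(u,\theta). \tag{16}$$
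These identities hold for a stable closed loop, where $\theta(\infty)=0$, and also for system (1) with $u=0$.

**Theorem 4.7.** Under Assumption 2.3, suppose that
$$k_3\mu_2>\kappa_*:=\frac{\overline d+\sqrt{\overline m\bar\lambda}+\bar\lambda/k_2}{\underline d}.$$
Then the closed loop is stable, and (14) holds with
$$F\le\frac{g_2}{\kappa_2-\kappa_*}\,\|B\|\sqrt{\tfrac23H\,\mathrm{tr}\,M^{-1}} .$$

*Proof:* Let $V=(1+s/k_2)L(W+L)^{-1}$. On the imaginary axis, $\|(W+L)^{-1}\|\le1/(\underline d|\nu|)$. Since $L(W+L)^{-1}=I-W(W+L)^{-1}$,
$$\|L(W+L)^{-1}\|\le\min\Big\{\frac{\bar\lambda}{\underline d|\nu|},\,1+\frac{\overline d+\overline m|\nu|}{\underline d}\Big\}\le1+\frac{\overline d+\sqrt{\overline m\bar\lambda}}{\underline d}.$$
Also $\|sL(W+L)^{-1}\|\le\bar\lambda/\underline d$. Hence $\|V\|\le1+\kappa_*$.

By (4)–(5), the vector $f=(1+s/k_2)L\theta$ satisfies $f=V(I-R)Bw+VRL\theta$. As $L\theta\perp q_1$, Lemma 4.2(a) gives $|RL\theta|\le|f|/g_2$. Thus
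$$\frac{\kappa_2-\kappa_*}{g_2}\,|f|\le|V(I-R)Bw| . \tag{17}$$
For $w=0$ and $\nu\ne0$ this forces $L\theta=0$, then $u=0$, and then $\theta=0$. The same holds along the segment from $K$ to $\kappa_2(I-q_1q_1^\top)$, on which $\kappa_2$ is constant. The endpoint commutes with $L$, so Lemma 4.3 and the continuity argument prove stability.

Finally, apply (15)–(16) to system (1) with $u=0$ and $B=I$. There $J_\omega=\frac12\mathrm{tr}\,M^{-1}$ and $J_\theta\le\overline\tau J_\omega$, so $\|V\|_2^2\le\frac12H\,\mathrm{tr}\,M^{-1}$. The bound on $F$ follows from (17) and Lemma 4.2(b). $\square$

We next take the prices inversely proportional to the damping, the standard relation for economically optimal droop control [9]. In scaled variables this means $D=dI$. Define
$$\varepsilon=\inf_{t>1/k_2}\frac{k_1\|\mathcal T-tI\|^2}{4(t-1/k_2)},\qquad k^*=\frac{4\tau}{\delta^2}=\frac{8(\overline\tau+\underline\tau)}{(\overline\tau-\underline\tau)^2},$$
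with $k^*=\infty$ if $\delta=0$.

**Theorem 4.8.** Under Assumption 2.3, suppose that $D=dI$ and $\varepsilon<1$. For all connected power and communication networks and all $k_3>0$, the closed loop is stable and
$$J_\omega\le\frac E{1-\varepsilon},\qquad J_u\le dk_1\overline\tau E\,\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon},\qquad F^2\le\frac{HE}{1-\varepsilon}. \tag{18}$$
If $\delta=0$, then moreover $J_u/(dk_1)+J_\theta=\tau E$.

The condition $\varepsilon<1$ holds whenever $k_1\le0.93\,k^*$. It also holds for each $k_1<k^*$ when $k_2$ is sufficiently large.

*Proof:* Fix $s=\mathrm j\nu\ne0$ and $t>1/k_2$, and put $z=-u/d$. By (4),
$$(1+st)\,\omega=(cI+K)z-s(\mathcal T-tI)\omega .$$
Let $y=|\nu||z|/|1+st|$. We have $z^*Kz\ge0$ and
$$\mathrm{Re}\frac c{1+st}=\frac{(t-1/k_2)\,\nu^2}{k_1|1+st|^2}.$$
Therefore
$$\mathrm{Re}\,z^*\omega\ge\frac{t-1/k_2}{k_1}\,y^2-\|\mathcal T-tI\|\,y\,|\omega| .$$
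Minimizing over $y$ and then optimizing $t$ yields
$$\mathrm{Re}\,u^*\omega\le\varepsilon d|\omega|^2 . \tag{19}$$

For $w=0$ the swing equation gives $\mathrm{Re}\,u^*\omega=d|\omega|^2$. So no nonzero imaginary eigenvalue exists, for any $K$. Deforming $K$ linearly to $k_3L$ proves stability, by Lemma 4.3 and the continuity argument. Parseval's identity, (16) and (19) then give $J_\omega\le E':=E/(1-\varepsilon)$.

For an impulse response, let $v$ be the integral of $u$ from time zero. Then $\eta=d\theta+Kv$, so $Kv\to0$, and
$$\frac{\dot u}h+\frac u{k_1}=-d(\mathcal T\omega+\theta)-Kv .$$
Multiply by $u$ and integrate. The terms $(u,\dot u)$ and $(u,Kv)$ vanish, so $J_u/(dk_1)=-(u,\mathcal T\omega+\theta)$. With (16) this gives
$$\frac{J_u}{dk_1}+J_\theta=(d\omega-u,\mathcal T\omega)=\tau E+\big(d\omega-u,(\mathcal T-\tau I)\omega\big). \tag{20}$$
For $\delta=0$ this is the stated identity.

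Since $\|\mathcal T-tI\|=\delta+|t-\tau|$ and $\delta<\tau$, we have $\|\mathcal T-tI\|^2/t\ge\delta^2/\tau$ for all $t>0$. Hence $k_1\delta^2\le4\tau\varepsilon$. Put $x=\sqrt{J_u/(dk_1)}$. By the Cauchy–Schwarz inequality, (20) implies
$$x^2+J_\theta\le\tau E+\delta E'+2x\sqrt{\tau\varepsilon E'},$$
that is,
$$\big(x-\sqrt{\tau\varepsilon E'}\big)^2+J_\theta\le\overline\tau E' .$$
So $x\le(1+\sqrt\varepsilon)\sqrt{\overline\tau E'}$ and $J_\theta\le\overline\tau E'$. Together with (15), this proves (18).

It remains to check the sufficient conditions. Since $\varepsilon$ is nonincreasing in $k_2$, we may take $k_2=4k_1$ for the first one. If $k_1\le1/\overline\tau$, the choice $t=2/k_2$ has $\|\mathcal T-tI\|\le t$ and gives $\varepsilon\le1/4$. The choice $t=\tau$ gives $\varepsilon<1$ when $\delta^2k_1^2-4\tau k_1+1<0$, that is, when
$$\frac1{2\tau+\sqrt{4\tau^2-\delta^2}}<k_1<\frac{k^*}2\Big(1+\sqrt{1-\frac{\delta^2}{4\tau^2}}\Big).$$
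The left endpoint is below $1/\overline\tau$. The right endpoint is at least $\frac{2+\sqrt3}4k^*$, and $\frac{2+\sqrt3}4>0.93$. For the second condition, take $t=\tau$ and let $k_2\to\infty$. $\square$

The following theorem shows that neither hypothesis of Theorem 4.8 can be removed. Its statement and proof use the unscaled variables.

**Theorem 4.9.** Consider four nodes, where nodes 1, 2 have equal parameters and so do nodes 3, 4. Fix the gains, and suppose that one of the following holds:

(a) $\alpha=D=I$, $M_1=\underline\tau<M_3=\overline\tau$, and $k_1>k^*$;

(b) $(\alpha_1-\alpha_3)(D_1-D_3)>0$.

Then there are connected power and communication networks for which the closed loop has an eigenvalue with positive real part. For these networks and invertible $B$, $J_\omega=J_u=\infty$.

*Proof:* Let $X$ be a symmetric $2\times2$ matrix with $|X_{12}|<x:=\min\{X_{11},X_{22}\}$. Assign the following edge weights:

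| Edges | Weight |
|---|---|
| $\{1,3\},\{2,4\}$ | $(x-X_{12})/2$ |
| $\{1,4\},\{2,3\}$ | $(x+X_{12})/2$ |
| $\{1,2\}$ | $(X_{11}-x)/2$ |
| $\{3,4\}$ | $(X_{22}-x)/2$ |

The network is connected, and its Laplacian acts as $X$ on the vectors $(a,-a,b,-b)$. We restrict all matrices to this invariant subspace, so $L$ and $K=k_3L_c$ may be any two such matrices. There the closed loop is
$$\Phi(s)\theta=(cI+K\alpha)Bw,\qquad \Phi=(cI+K\alpha)(W+L)+W, \tag{21}$$
with $u=-(cI+K\alpha)^{-1}W\theta$. For $\mathrm{Re}\,s>0$, both $cI+K\alpha$ and $W$ are invertible. A zero of $\det\Phi$ in that half-plane is thus an eigenvalue and, for invertible $B$, a pole of $G_\omega$ and $G_u$.

(a) Here $\mathcal T=\mathrm{diag}(\underline\tau,\overline\tau)$. Choose a real unit vector $\phi$ with $|\mathcal T\phi|=\tau$; this is the extremal vector of the Shisha–Mond inequality [10]. From $(\mathcal T-\tau I)^2=\delta^2I$ we get $\phi^\top\mathcal T\phi=\tau-\delta^2/(2\tau)$. For the unit vector $v$ along $\phi-\mathcal T\phi/\tau$, it follows that
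$$(\phi^\top v)(v^\top\mathcal T\phi)=\tfrac12(\phi^\top\mathcal T\phi-\tau)=-1/k^* .$$
For $t>0$ and large $\nu$, the following matrices are admissible:
$$L=\nu^2\mathcal T+2\nu t(I-\phi\phi^\top),\qquad K=\frac{\nu^2I+2\nu t(I-vv^\top)}h .$$
As $\nu\to\infty$, the determinant of $-h\Phi(\mathrm j\nu+z)/(4\nu^2)$ converges, locally uniformly in $z$, to
$$\det\begin{pmatrix}z\mathcal T+\frac12I-\mathrm jt(I-\phi\phi^\top)&-I\\[2pt] \frac h4\mathcal T&(z+\frac{k_2}2)I-\mathrm jt(I-vv^\top)\end{pmatrix}.$$
In orthonormal bases that start with $\phi$ and $v$, the parameter $t$ occurs in only two diagonal entries. After division by $-t^2$, the determinant therefore converges as $t\to\infty$ to
$$\Big(z\,\phi^\top\mathcal T\phi+\frac12\Big)\Big(z+\frac{k_2}2\Big)-\frac h{4k^*}.$$
This quadratic equals $\frac{k_2}4(1-k_1/k^*)<0$ at $z=0$, so it has a positive root. Apply Hurwitz's theorem twice, first to fix $t$ and then to fix $\nu$. This gives a zero of $\det\Phi$ with positive real part.

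(b) Take $L=tX_+$ and $K=tX_-$, where $X_\pm=\begin{pmatrix}1&\pm y\\ \pm y&1\end{pmatrix}$ and $0<y<1$. As $t\to0$,
$$t^{-2}\Phi(t^2z)\to X_-\alpha X_++zD .$$
As $y\to1$, the trace of $D^{-1}X_-\alpha X_+$ tends to $(\alpha_1-\alpha_3)(1/D_1-1/D_3)<0$. For $y$ near 1, the limiting determinant thus has a root with positive real part. Hurwitz's theorem completes the proof. $\square$

**Remark 4.10.** In (b) the nodes may differ arbitrarily little, and the ratios $M_i/D_i$ may all be equal. So the condition on the prices in Theorem 4.8 cannot be relaxed to a tolerance that is independent of the networks.

### 4.3. Comparison of the GBPIAC and DPIAC control laws

Fix any system that satisfies Assumption 2.3, and let $k_3\to\infty$. By Theorem 4.7 the closed loop is eventually stable and $F$ stays bounded. With $L_c^+$ the pseudoinverse, (3), (6) and (14) give
$$J_u=\frac{k_1\beta_1}2+\frac{k_1}{2k_3}\mathrm{tr}(B^\top L_c^+B)+O(k_3^{-3/2}),$$
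$$J_1=\frac{k_1}{2k_3}\mathrm{tr}(B^\top L_cB)+O(k_3^{-3/2}).$$
The frequency transfer matrices of the two laws differ by $s(W+L)^{-1}(I-q_1q_1^\top)G_u$, whose $\mathcal H_2$ norm is at most $\sqrt{J_0}/\underline d$.

Hence the convergence of DPIAC to GBPIAC, shown in [1] for identical nodes and $L_c=L$, holds for all node parameters and all connected networks. *To leading order, the excess cost does not depend on the inertias, the damping or the power network.*

## 5. Examples

### 5.1. Matched networks of arbitrary size

Take unit prices, $B=I$ and $L_c=L$. Suppose that $M_i\ge1$ and $D_i\ge1$, and that all weighted degrees are at most 4, so that $\bar\lambda\le8$. For $k_1=4$, $k_2\ge16$ and $k_3=50$, (8) gives $\rho<0.1$. By (12a),
$$0.81\,S_p(I)\le J_p\le1.21\,S_p(I),\qquad p=0,1 .$$
This holds for every number of nodes and every spread of the inertias and damping coefficients.

### 5.2. An unstable ring

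In unscaled variables, let $M=D=\alpha=\mathrm{diag}(5,5,7,7)$ and $(k_1,k_2,k_3)=(1,4,0.01)$. Give the lines $\{1,4\},\{2,3\}$ the weight 100 and the lines $\{1,3\},\{2,4\}$ the weight 0.01. Use the same ring for communication, with the two weights interchanged.

In (21), pass to the basis $(1,\pm1)/\sqrt2$. Then $L=\mathrm{diag}(200,\,0.02)$, $K=\mathrm{diag}(0.0002,\,2)$, and
$$M=D=\alpha=\begin{pmatrix}6&-1\\-1&6\end{pmatrix},\qquad \Phi(0.01)\approx\begin{pmatrix}2.30628&-0.010229\\-400.253&1.04881\end{pmatrix}.$$
So $\det\Phi(0.01)<-1.6$, whereas $\det\Phi(s)\to+\infty$ as $s\to+\infty$. The closed loop has a real eigenvalue larger than 0.01. With $L_c=L$, the same machines and gains give a stable system by Theorem 4.4.

Theorem 4.2 in the arXiv version of [2] asserts asymptotic stability when
$$\frac{k_2}{k_1}>\frac{2\max_i\alpha_iD_i}{(1+2k_3\mu_2)\min_i\alpha_iD_i}.$$
The example satisfies this inequality, since $4>98/25$, and it is the linearization of the model of [2] at zero power injections. That condition is therefore not sufficient as stated. None of our proofs relies on it.

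## 6. Conclusion

For matched networks, DPIAC is stable for arbitrary node parameters. The formulas of [1] extend to two-sided bounds, and the high-gain limits are explicit. For other communication networks, heterogeneity can cause instability. A sufficiently large consensus gain excludes it, and so does a bound on $k_1$ when the prices are inversely proportional to the damping.

At finite gains, our results for non-proportional nodes are bounds rather than closed forms. For a given $k_2$, the exact network-independent limit on $k_1$ is located only between $0.93\,k^*$ and $k^*$. Nodes without inertia, nonlinear power flows and communication delays are not covered.
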